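\documentclass[12pt, onecolumn, conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\CC}{{\mathcal C}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\Real}{{\mathbb R}}
\DeclareMathOperator{\Exp}{{\mathbb E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\abs}[1]{\lvert#1\rvert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{$K$-User Gaussian Interference Channels with Degraded Message Sets: The Capacity Region for Small Comparable Cross Gains, and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors that share their data can cancel interference and assist one another. We consider the Gaussian interference channel with $K\ge3$ users in which transmitter $j$ knows messages $j,\dots,K$. Suppose that the powers are all of order $P$ and that the gains from each transmitter to the receivers of less informed users are all of order $b$. The other cross gains are arbitrary. We prove that dirty paper coding with beamforming achieves the entire capacity region when $b^K(1+P)^{K-1}$ is below a constant that depends only on $K$ and on the spread of the gains and powers. This condition has the best possible order. For the symmetric channel with $b>0$, as $P\to\infty$ with $b^KP^{K-1}\to\theta$, the scheme achieves the capacity region if $\theta$ is below an explicit constant $\theta_K$. If $\theta$ is above $\theta_K$ it does not, even with time sharing and power control. For three users, $\theta_3=27/(25\sqrt5)$. The converse uses optimal transport and makes no assumption on the input distribution.
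\end{abstract}

\section{Introduction}

A transmitter that knows the message of a neighbor can precode against the neighbor's signal, and it can spend part of its own power on delivering that message. Wu, Vishwanath and Arapostathis \cite{WVA06} studied the simplest network of this kind, the two-user Gaussian interference channel (IFC) with degraded message sets. Here $Y_1=X_1+aX_2+Z_1$, $Y_2=bX_1+X_2+Z_2$, and the first transmitter knows both messages. They showed that for $\abs b\le1$, dirty paper coding (DPC) combined with beamforming is optimal among Gaussian inputs. The restriction on the inputs is removed in \cite{WVA07,JV09}, and results for $\abs b>1$ can be found in \cite{RTD12}. The extension to more than two users was posed as a problem in \cite{WVA06}. It is the subject of this paper.

The $K$-user channel is
\begin{equation}
Y_k=\sum_{j=1}^K h_{kj}X_j+Z_k,\qquad h_{kk}=1,\qquad k=1,\dots,K,
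\end{equation}
with real gains and standard Gaussian noises that are independent over time. The messages $W_1,\dots,W_K$ are independent and uniform. Transmitter $T_j$ sends a function of $(W_j,\dots,W_K)$ with average power at most $P_j$, and receiver $k$ decodes $W_k$. The capacity region $\CC$ is the closure of the set of rate vectors achievable with vanishing average error probability. Logarithms are natural.

Write $h_k=(h_{k1},\dots,h_{kK})^T$. We identify $\Real^k$ with the span of the first $k$ coordinates of $\Real^K$, and $[A]_k$ denotes the leading $k\times k$ block of a matrix $A$. A family $\Sigma=(\Sigma_1,\dots,\Sigma_K)$ is \emph{feasible} if $\Sigma_k$ is a positive semidefinite matrix on $\Real^k$ and $\sum_k\Sigma_k(j,j)\le P_j$ for all $j$. Put
\begin{equation}\label{eq:st}
s_k=1+\sum_{i\le k}h_k^T\Sigma_ih_k,\qquad
t_k=1+\sum_{i<k}h_k^T\Sigma_ih_k,\qquad
r_k(\Sigma)=\frac12\log\frac{s_k}{t_k}.
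\end{equation}
The \emph{DPC region} $\RR$ consists of the vectors $R$ with $0\le R_k\le r_k(\Sigma)$ for all $k$ and some feasible $\Sigma$. For $K=2$ it is the region of \cite{WVA06}. It does not depend on the gains $h_{kj}$ with $j>k$.

This model is also known as the cognitive IFC with cumulative message sharing \cite{NM09}. Maamari, Tuninetti and Devroye \cite{MTD13} gave a general outer bound and used DPC to find the sum capacity of the symmetric Gaussian channel to within a constant gap. Further results, mostly on the sum rate, are collected in \cite{MTD15}. Exact regions are known for multicast versions that have several receivers but two messages \cite{BPS16}. For the IFC without cooperation, the noisy interference theorems \cite{SKC09,MK09,AV09} determine the sum capacity when the cross gains are small. We know of no earlier determination of the whole of $\CC$ on an open set of weak gains for any $K\ge3$.

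The two-user converse works because, once $W_2$ is given, both receivers observe the same scalar input, and one is a degraded version of the other. With three users, once $W_3$ is given, receivers 2 and 3 observe two different linear combinations of $X_1$ and $X_2$. In general neither is degraded, however small the cross gains are.

In this paper we show that the two-user conclusion nevertheless holds for every $K$ in a regime that depends on the power, and we locate the edge of that regime. Theorem~\ref{thm:main} states that $\CC=\RR$ when the powers are comparable to $P$, the gains $h_{kj}$ with $j<k$ are comparable to $b$, and $b^K(1+P)^{K-1}$ is small enough. Theorem~\ref{thm:sharp} gives the exact asymptotic threshold for the symmetric channel with $b>0$. At that threshold the interference-to-noise ratio $b^2P$ tends to zero. Thus for $K\ge3$, DPC can fail while the interference is far below the noise, and no condition like $\abs b\le1$ works at all powers.

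The converse compares an arbitrary code with a stationary point of the Gaussian problem, as is done for broadcast channels in \cite{WSS06}. We split the code into martingale layers, one for each message, and transport each layer to a Gaussian. The transport errors are orthogonal, and a code gains less from them than the value of the power they use. Talagrand's inequality \cite{Tal96} was applied to the IFC by Polyanskiy and Wu \cite{PW16}, who used it to find a corner point. Transport proofs of the entropy power inequality appear in \cite{Rio17}. The convexity argument by which we pass from a coupling back to relative entropy is a version of the reverse transport inequalities in \cite{BGL01,AC23}.

\section{The capacity region of the $K$-user Gaussian IFC with degraded message sets and small cross gains}

\begin{thm}\label{thm:main}
For every $K\ge3$ and $0<\gamma\le1$ there is a constant $c=c(K,\gamma)>0$ with the following property. Suppose that for some $b,P>0$,
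\begin{equation}\label{eq:hyp}
\gamma b\le\abs{h_{kj}}\le b\quad(j<k),\qquad
\gamma P\le P_j\le P\quad(1\le j\le K),
\end{equation}
and that $b^K(1+P)^{K-1}\le c$. Then $\CC=\RR$, whatever the gains $h_{kj}$ with $j>k$ may be. In particular, $\RR$ is convex.
\end{thm}

\begin{IEEEproof}

\emph{Achievability:} Replace $\Sigma_k$ by $v_kv_k^T$, where $v_k=\Sigma_kh_k/(h_k^T\Sigma_kh_k)^{1/2}$, or $v_k=0$ if the denominator vanishes. This preserves $h_k^T\Sigma_kh_k$, and $v_kv_k^T\preceq\Sigma_k$, so no rate decreases. Form unit-power signals $S_K,\dots,S_1$ in this order and send $X=\sum_kv_kS_k$. The signal $S_k$, which we call layer $k$, is a dirty paper encoding of $W_k$ against $\sum_{l>k}h_k^Tv_lS_l$, with layers $1,\dots,k-1$ treated as noise. This achieves the rates $r_k$ \cite{Cos83,CS03}. Since $S_k$ depends only on $W_k,\dots,W_K$, each of $T_1,\dots,T_k$ can compute it.

\bigskip
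\emph{Converse:} Steps 1--4 give a criterion for the optimality of a stationary point. Step 5 verifies it at every stationary point.

\medskip
\emph{Step 1: Stationary points.}
Let $R\ne0$ be achievable, and choose a feasible $\Sigma$ that maximizes $\kappa=\min_{k:R_k>0}r_k(\Sigma)/R_k$. No feasible direction increases all the minimizing ratios to first order. By separation there is a nonzero vector $\mu\ge0$, supported on the minimizing indices, such that $\Sigma$ maximizes the linearization of $\sum_k\mu_kr_k$ at $\Sigma$ over the feasible set. Define
\[
\nu_k=\frac{\mu_k}{s_k},\qquad
q_k=\frac{\mu_k}{t_k}-\frac{\mu_k}{s_k},\qquad
Q_k=\sum_{l>k}q_l .
\]
The feasible set has an interior point, so duality gives power prices $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)\succeq0$ such that the matrices
\begin{equation}\label{eq:M}
\Lambda_k=\Bigl[\Lambda+\sum_{l>k}q_lh_lh_l^T\Bigr]_k,\qquad
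M_k=\Lambda_k-\nu_k[h_kh_k^T]_k
\end{equation}
satisfy
\begin{equation}\label{eq:kkt}
M_k\succeq0,\qquad M_k\Sigma_k=0,\qquad
\lambda_j\Bigl(P_j-\sum_k\Sigma_k(j,j)\Bigr)=0 .
\end{equation}
Here $[\Lambda]_k-M_k$ is the gradient of $2\sum_l\mu_lr_l$ with respect to $\Sigma_k$. We call a feasible $\Sigma$, together with $\mu$ and $\Lambda$ satisfying \eqref{eq:kkt}, a \emph{stationary point}. It suffices to prove that at every stationary point
\begin{equation}\label{eq:goal}
\sum_k\mu_kR_k\le\sum_k\mu_kr_k(\Sigma)\qquad\text{for all }R\in\CC ,
\end{equation}
because this gives $\kappa\ge1$.

We make two normalizations. First, let $K'$ be the last index with $\mu_{K'}>0$. For $k>K'$ we have $M_k=[\Lambda]_k$, so $\lambda_j\Sigma_k(j,j)=0$. The first $K'$ layers therefore form a stationary point for the first $K'$ users. The argument below applies to these users, with the other messages included in all conditioning. We may thus take $\mu_K>0$, and we return to $K'<K$ at the end. Now $M_K\succeq0$ gives $\lambda_j\ge\nu_Kh_{Kj}^2>0$ for all $j$, so every transmitter uses its full power.

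Second, let $z_k$ minimize $z^T\Lambda_kz$ over $z\in\Real^k$ subject to $h_k^Tz=1$. The condition $M_k\succeq0$ says that $\nu_k$ is at most the minimum value. The matrix $M_k$ is singular exactly when equality holds, and its kernel is then spanned by $z_k$. If the inequality is strict, then $\Sigma_k=0$ and $q_k=r_k=0$. In that case we raise $\mu_k$ until equality holds, which preserves \eqref{eq:kkt} and strengthens \eqref{eq:goal}. Hence we may assume
\begin{equation}\label{eq:z}
M_kz_k=0,\qquad \nu_k=z_k^T\Lambda_kz_k,\qquad
\Sigma_k=v_kv_k^T,\qquad v_k=\sqrt{p_k}\,z_k,\qquad p_k=s_k-t_k .
\end{equation}
Put $\beta_{ki}=h_k^Tz_i$ for $i<k$, so that $\beta_{k1}=h_{k1}$ and $t_k=1+\sum_{i<k}\beta_{ki}^2p_i$. For $k\ge2$ define
\begin{equation}\label{eq:tau}
\sigma_k=1-\sum_{i=1}^{k-1}\beta_{ki}^2t_i,\qquad
\tau_k=t_k-\sum_{i=2}^{k-1}\beta_{ki}^2s_i=\sigma_k+h_{k1}^2s_1,\qquad
\phi_k=\sum_{j<k}\frac{h_{kj}^2}{\lambda_j}.
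\end{equation}
In Steps 3 and 4 we assume that every $\sigma_k$ is positive.

\medskip
\emph{Step 2: The layers of an arbitrary code.}
Fix a code of length $n$ and regard its input $X$ as a random $K\times n$ matrix. Let $\FF_k$ be generated by $W_{k+1},\dots,W_K$, and define
\[
\xi_k=\Exp[X|\FF_{k-1}]-\Exp[X|\FF_k],\qquad
\tilde\Sigma_k=\tfrac1n\Exp[\xi_k\xi_k^T].
\]
Only the first $k$ rows of $\xi_k$ can be nonzero. The $\xi_k$ are martingale differences, so $\tilde P_j:=\sum_k\tilde\Sigma_k(j,j)\le P_j$. Put
\[
B_k=\sum_{i<k}h_k^T\xi_i+Z_k,\qquad A_k=h_k^T\xi_k+B_k .
\]
By Fano's inequality, $R_k$ is bounded, up to a vanishing term, by
\[
I_k=\tfrac1nI(W_k;Y_k|\FF_k)=\tfrac1n\bigl[h(A_k|\FF_k)-h(B_k|\FF_{k-1})\bigr].
\]
Write $\NN_s=\NN(0,sI_n)$, and let $\mathcal L(\cdot|\cdot)$ denote a conditional law. Define
\[
D_k^A=\tfrac2n\Exp D\bigl(\mathcal L(A_k|\FF_k)\,\|\,\NN_{s_k}\bigr),\qquad
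D_k^B=\tfrac2n\Exp D\bigl(\mathcal L(B_k|\FF_{k-1})\,\|\,\NN_{t_k}\bigr).
\]
Note that $D_1^B=0$. If $\tilde s_k,\tilde t_k$ are computed from $\tilde\Sigma$ as in \eqref{eq:st}, then
\[
2(I_k-r_k)=\frac{\tilde s_k}{s_k}-\frac{\tilde t_k}{t_k}+D_k^B-D_k^A .
\]
The sum $\sum_k\mu_k(\tilde s_k/s_k-\tilde t_k/t_k)$ is affine in $\tilde\Sigma$, vanishes at $\Sigma$, and has gradient $[\Lambda]_k-M_k$. So \eqref{eq:kkt} gives
\begin{equation}\label{eq:expand}
2\sum_k\mu_k(I_k-r_k)=\sum_j\lambda_j(\tilde P_j-P_j)+\Xi,\qquad
\Xi=\sum_k\bigl[\mu_k(D_k^B-D_k^A)-\tr M_k\tilde\Sigma_k\bigr].
\end{equation}
We must show that $\Xi\le0$.

\medskip
\emph{Step 3: Transport of the layers.}
We construct positive semidefinite matrices $\Delta_k$ on $\Real^k$ such that, with $d_k=h_k^T\Delta_kh_k$ and $\varepsilon_k=\sum_{i<k}h_k^T\Delta_ih_k$,
\begin{subequations}
\begin{align}
\tr M_k\Delta_k&=\tr M_k\tilde\Sigma_k, \label{eq:Ta}\\
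\sqrt{d_k}&\le\sqrt{s_kD_k^A}+\sqrt{t_kD_k^B}, \label{eq:Tb}\\
D_k^B&\le\varepsilon_k/\tau_k\qquad(k\ge2). \label{eq:Tc}
\end{align}
\end{subequations}
We use three known facts about a random vector $U\in\Real^n$ with a density and a finite second moment. Let $\mathsf W_2$ denote the quadratic Wasserstein distance.
\begin{itemize}
\item Talagrand's inequality \cite{Tal96} states that $\mathsf W_2^2(\mathcal L(U),\NN_s)\le2sD(\mathcal L(U)\|\NN_s)$.
\item By Brenier's theorem \cite{Bre91}, the optimal coupling is given by a function of $U$.
\item If $Z'\sim\NN_1$ is independent of $U$ and $\sigma>0$, then
\begin{equation}\label{eq:epi}
D\bigl(\mathcal L(aU+\sqrt\sigma Z')\,\|\,\NN_{a^2s+\sigma}\bigr)\le\frac{a^2s}{a^2s+\sigma}\,D\bigl(\mathcal L(U)\,\|\,\NN_s\bigr).
\end{equation}
This is the entropy power inequality $h(\sqrt\alpha\,U'+\sqrt{1-\alpha}\,Z')\ge\alpha h(U')+(1-\alpha)h(Z')$ \cite{DCT91}, with $U'=\pm U/\sqrt s$ and $\alpha=a^2s/(a^2s+\sigma)$.
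\end{itemize}

Set $\Delta_1=s_1D_1^A$. Since $M_1=0$, \eqref{eq:Ta} and \eqref{eq:Tb} hold for $k=1$.

For $k\ge2$, take vectors $N_k\sim\NN_{t_k}$ that are independent of one another and of everything else. For each value of $(W_{k+1},\dots,W_K)$, apply to $h_k^T\xi_k+N_k$ the optimal map from its conditional law to $\NN_{s_k}$, and call the result $G_k$. Define
\[
\delta_k=\xi_k+z_k(N_k-G_k),\qquad \Delta_k=\tfrac1n\Exp[\delta_k\delta_k^T].
\]
Then \eqref{eq:Ta} follows from $M_kz_k=0$.

Since $h_k^T\delta_k=h_k^T\xi_k+N_k-G_k$, we have
\[
nd_k=\Exp\,\mathsf W_2^2\bigl(\mathcal L(h_k^T\xi_k+N_k|\FF_k),\NN_{s_k}\bigr).
\]
Apply Talagrand's inequality conditionally on $\FF_{k-1}$. It couples $B_k$, with mean square error at most $nt_kD_k^B$, to an $\NN_{t_k}$ vector that is independent of $\FF_{k-1}$. Adding the $\FF_{k-1}$-measurable vector $h_k^T\xi_k$ to both gives a coupling of $\mathcal L(A_k|\FF_k)$ and $\mathcal L(h_k^T\xi_k+N_k|\FF_k)$ with the same error. Talagrand's inequality for $A_k$ and the triangle inequality now give \eqref{eq:Tb}.

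For \eqref{eq:Tc}, let $\GG_i$ be generated by the $W_l$ and $N_l$ with $l>i$. By construction, $G_i$ is independent of $\GG_i$, both $G_i$ and $\delta_i$ are $\GG_{i-1}$-measurable, and $\Exp[\delta_i|\GG_i]=0$. Hence the $\delta_i$ are orthogonal, and $G_2,\dots,G_{k-1}$ are independent of one another and of $\FF_{k-1}$. Without changing $D_k^B$, we may realize the noise at receiver $k$ as
\[
Z_k=\sum_{i=2}^{k-1}\beta_{ki}N_i+h_{k1}Z_1+\sqrt{\sigma_k}\,Z',
\]
where $Z'\sim\NN_1$ is independent of everything else. Then $B_k=G+e+V$, where
\[
G=\sum_{i=2}^{k-1}\beta_{ki}G_i,\qquad
e=\sum_{i=2}^{k-1}h_k^T\delta_i,\qquad
V=h_{k1}A_1+\sqrt{\sigma_k}\,Z'.
\]
The vectors $G$ and $e$ are $\GG_1$-measurable, and $G\sim\NN_{t_k-\tau_k}$ given $\FF_{k-1}$. Thus, given $\FF_{k-1}$, the law of $B_k$ is the average of $\mathcal L(G+e+V|\GG_1)$, and $\NN_{t_k}$ is the average of $\NN(G,\tau_kI_n)$. Joint convexity and translation invariance of relative entropy give
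\begin{align*}
D_k^B&\le\tfrac2n\Exp D\bigl(\mathcal L(e+V|\GG_1)\,\|\,\NN_{\tau_k}\bigr)\\
&=\frac{\Exp\|e\|^2}{n\tau_k}+\tfrac2n\Exp D\bigl(\mathcal L(V|\GG_1)\,\|\,\NN_{\tau_k}\bigr)\\
&\le\frac1{\tau_k}\Bigl(\sum_{i=2}^{k-1}h_k^T\Delta_ih_k+h_{k1}^2s_1D_1^A\Bigr).
\end{align*}
The equality uses $\Exp[V|\GG_1]=0$. The last line uses orthogonality, \eqref{eq:epi}, and $\mathcal L(A_1|\GG_1)=\mathcal L(A_1|\FF_1)$. This proves \eqref{eq:Tc}.

\medskip
\emph{Step 4: A criterion for optimality.}
Let $\mathcal E=\sum_k\tr\Lambda\Delta_k$ be the total price of the transport errors. By \eqref{eq:M}, \eqref{eq:Ta} and $d_1=s_1D_1^A$,
\begin{equation}\label{eq:Xi}
\Xi=\sum_{k\ge2}(\mu_kD_k^B-q_k\varepsilon_k)+\sum_{k\ge2}\nu_k(d_k-s_kD_k^A)-\mathcal E .
\end{equation}
From \eqref{eq:Tb} and \eqref{eq:Tc},
\[
\mu_kD_k^B-q_k\varepsilon_k\le\Bigl(\frac{\mu_k}{\tau_k}-\frac{\mu_k}{t_k}+\nu_k\Bigr)\varepsilon_k,\qquad
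d_k-s_kD_k^A\le2\sqrt{d_kt_k\varepsilon_k/\tau_k}.
\]
The Cauchy--Schwarz inequality gives $\varepsilon_k\le\phi_k\mathcal E$ and $d_k\le(\phi_k+1/\lambda_k)\mathcal E$. Since $\tau_2=t_2$ and $\tau_k\le t_k$, we obtain $\Xi\le(\Gamma-1)\mathcal E$, where
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{k=3}^K\Gamma_k+3\sum_{k=2}^K\nu_k\sqrt{\frac{t_k}{\tau_k}\,\phi_k\Bigl(\phi_k+\frac1{\lambda_k}\Bigr)},\qquad
\Gamma_k=\mu_k\phi_k\Bigl(\frac1{\tau_k}-\frac1{t_k}\Bigr).
\end{equation}
The number $\Gamma$ does not depend on the code. Therefore \eqref{eq:goal} holds whenever all $\lambda_j$ and $\sigma_k$ are positive and $\Gamma\le1$.

\medskip
\emph{Step 5: Lower bounds on the prices.}
Put
\[
x=1+b(1+P),\qquad \omega=bx^{K-2},\qquad \ell_k=\min_{j\le k}\lambda_j .
\]
Below, $C$ denotes positive constants that depend only on $K$ and $\gamma$. For now we assume only \eqref{eq:hyp} and that $\omega$ is small enough in terms of $K$ and $\gamma$. Note that $b$ and $b^2P$ are at most $bx\le\omega$. Since $\abs{v_{kj}}\le\sqrt P$, we have
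\[
\sqrt{p_k}\le(1+Kb)\sqrt P,\qquad t_k\le1+Cb^2P\le2,\qquad q_k\le\nu_kp_k\le CP\nu_k .
\]
The $j$th coordinate of $M_kv_k=0$ reads
\begin{equation}\label{eq:row}
\lambda_jv_{kj}=\nu_k\sqrt{p_k}\,h_{kj}-\sum_{l>k}q_lh_{lj}\,h_l^Tv_k\qquad(j\le k),
\end{equation}
and the sum has absolute value at most $Kb^2Q_k\sqrt P$. Comparing $z_k$ with the $k$th unit vector gives
\begin{equation}\label{eq:nu}
\ell_k\|z_k\|^2\le\nu_k\le\lambda_k+b^2Q_k .
\end{equation}
We claim that for $2\le k\le K$,
\begin{equation}\label{eq:price}
b^2Q_k\le Cx^{K-k}\ell_k,\qquad
b\nu_k\le Cx^{K-k}\ell_{k-1},\qquad
\|z_k\|^2\le Cx^{K-k}.
\end{equation}
We use downward induction on $k$. For $l>k$ we have $b^2q_l\le CbP\,x^{K-l}\ell_{l-1}\le Cx^{K-k}\ell_k$, which proves the first bound. As $T_k$ uses its full power, some $l\ge k$ has $v_{lk}^2\ge\gamma P/K$.
\begin{itemize}
\item If $l=k$, then $\sqrt{p_k}\ge\abs{v_{kk}}-Kb\sqrt P\ge\sqrt P/C$, so $\|z_k\|\le C$. For each $j<k$, \eqref{eq:row} and $\abs{h_{kj}}\ge\gamma b$ give $b\nu_k\le C(\lambda_j+b^2Q_k)\le Cx^{K-k}\lambda_j$.
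\item If $l>k$, then \eqref{eq:row} for layer $l$ and coordinate $k$ gives $\lambda_k\le C(b\nu_l+b^2Q_l)\le Cx^{K-k}\ell_k$. By \eqref{eq:nu}, $\ell_k\|z_k\|^2\le\nu_k\le Cx^{K-k}\ell_k$.
\end{itemize}
In both cases the other two bounds in \eqref{eq:price} follow.

Consequently
\begin{equation}\label{eq:small}
\beta_{ki}^2t_i\le Cb\omega,\qquad
\beta_{ki}^2s_i\le Cbx,\qquad
\nu_k\phi_k\le Cbx^{K-k},\qquad
\mu_k\phi_k\le Cx^{K-k+1}.
\end{equation}
The second bound uses $\beta_{ki}^2p_i=(h_k^Tv_i)^2\le Cb^2P$, and the last uses $s_k\le C(1+P)$. It follows that $\sigma_k$, $\tau_k$ and $t_k$ are all within $Cbx$ of $1$. In particular $\sigma_k>0$ and $\Gamma_k\le Cbx^{K-k+2}$.

For the second sum in \eqref{eq:Gamma}, we have $\nu_k\phi_k\le C\omega$. If $\nu_k\le2\lambda_k$, then $\nu_k^2\phi_k/\lambda_k\le C\omega$. Otherwise \eqref{eq:nu} gives $\nu_k\le2b^2Q_k\le Cx^{K-k}\ell_k$, and then $\nu_k^2\phi_k/\lambda_k\le C\omega^2$. Altogether,
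\begin{equation}\label{eq:final}
\Gamma\le\Gamma_3+C\sqrt\omega,\qquad \Gamma_3\le Cbx^{K-1}.
\end{equation}
If Step 1 reduced the number of users to $K'<K$, the same estimates hold with $K'$ in the exponents. Then $\Gamma_3$ is absent or at most $C\omega$, so $\Gamma\le C\sqrt\omega$.

Finally, $b^K(1+P)^{K-1}\le c$ implies $\omega\le bx^{K-1}\le2^{K-1}(c^{1/K}+c)$. For small $c$ we therefore have $\Gamma\le1$ at every stationary point.
\end{IEEEproof}

\bigskip
When the weights are comparable, the criterion applies in a much larger regime, and no lower bound on the gains is needed.

\begin{cor}\label{cor:weights}
For every $K\ge3$ and $0<\gamma\le1$ there is $c'>0$ with the following property. If $\abs{h_{kj}}\le b$ for $j<k$, $\gamma P\le P_j\le P$ for all $j$, and $b^2(1+P)\le c'$, then $\max_{\CC}\sum_k\mu_kR_k=\max_{\RR}\sum_k\mu_kR_k$ for all $\mu\in[\gamma,1]^K$.
\end{cor}

\begin{IEEEproof}
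A maximizer of $\sum_k\mu_kr_k$ is stationary. The last diagonal entry of $M_k$ gives $\lambda_k\ge\mu_k/s_k-Kb^2\ge1/(C(1+P))$. Also
\[
\lambda_jP_j\le\sum_k\tr\Lambda_k\Sigma_k=\sum_k\mu_k(s_k-t_k)/s_k\le CP/(1+P).
\]
So all prices are of order $1/(1+P)$. After the second normalization of Step 1, \eqref{eq:nu} gives $\nu_k\le C/(1+P)$ and $\|z_k\|\le C$. Hence $\mu_k\le C$, and both $\phi_k$ and $\beta_{ki}^2s_i$ are at most $Cb^2(1+P)$. For small $c'$ we get $\sigma_k>0$ and $\Gamma\le C(b^4(1+P)^2+b)\le1$.
\end{IEEEproof}

\medskip
\begin{rem}
For $\gamma<1$, Theorem~\ref{thm:main} covers a nonempty open set of fully connected channels at every power level. If all cross gains obey the bounds in \eqref{eq:hyp}, the theorem applies to each of the $K!$ orderings of the users. The intersection of the resulting regions is then an outer bound for the IFC without cooperation, which extends the transmitter genie bound of \cite{WVA06}.
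\end{rem}

\medskip
\begin{rem}
The lower bound on the gains in \eqref{eq:hyp} cannot simply be dropped. Let $K=4$, $h_{41}=0$, $h_{42}h_{43}\ne0$ and $0<\abs{h_{21}}<\abs{h_{31}}$. On the face of $\RR$ where $R_4$ is maximal, $T_2$ and $T_3$ give all their power to layer 4. Then $T_1$ alone broadcasts to receivers 2 and 3, and $\RR$ gives the interference-free layer to the weaker of the two. Since $T_1$ knows all the messages, it can reverse the order of these two layers, which is strictly better. So $\CC\ne\RR$, however small the gains are.
\end{rem}

\section{The threshold for the symmetric Gaussian IFC with degraded message sets}

Define $\theta_K$ by
\begin{equation}\label{eq:theta}
\frac1{\theta_K}=\max\Bigl\{(1+y_2)^2\,y_K\prod_{k=3}^{K-1}(1+y_k):\ y_k\ge0,\ \sum_{k=2}^Ky_k^2\le1\Bigr\}.
\end{equation}
For $K=3$ the maximum is at $y_2=2/3$, and $\theta_3=27/(25\sqrt5)\approx0.483$. Let $\overline\RR\supseteq\RR$ be the closed region obtained by time sharing among DPC schemes, with the power constraints imposed only on the average.

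\begin{thm}\label{thm:sharp}
Let $K\ge3$, let $h_{kj}=b>0$ for all $j\ne k$, and let $P_j=P$ for all $j$. Suppose that $P\to\infty$ and $b^KP^{K-1}\to\theta\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $\theta<\theta_K$, then $\CC=\RR$ for all large $P$.
\item[(b)] If $\theta>\theta_K$, then $\CC$ contains a point outside $\overline\RR$ for all large $P$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
In this limit $x\sim bP\to\infty$, $b^2P\to0$ and $\omega\to0$, so the estimates of Step 5 apply. Constants may now depend on $\theta$ as well. Put $\bar v_k=\sum_jv_{kj}$. Equation \eqref{eq:row} becomes
\begin{equation}\label{eq:sym}
\lambda_jv_{kj}=b\nu_k\sqrt{p_k}-b^2Q_k\bar v_k\quad(j<k),\qquad
\lambda_kv_{kk}=\nu_k\sqrt{p_k}-b^2Q_k\bar v_k .
\end{equation}
In particular, $\lambda_jv_{kj}$ is the same for all $j<k$.

\bigskip
\emph{Achievability, part (b):} We choose weights, describe the best DPC scheme for them, improve on it, and then show that power control cannot do the same.

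\medskip
\emph{The weights.} Let $y$ attain the maximum in \eqref{eq:theta}, so that $\sum_ky_k^2=1$ and $y_K>0$. Set
\[
\mu_1=0,\qquad \mu_K=1,\qquad \mu_k=bP(1+y_k)\mu_{k+1}\quad(2\le k<K).
\]
Let $\Sigma$ maximize $\sum_k\mu_kr_k$. As in Step 1, it is stationary, all prices are positive, and $\Sigma_k=v_kv_k^T$ with $h_k^Tv_k=\sqrt{p_k}$. Since $\mu_1=0$, we have $M_1>0$ and $v_1=0$.

For $j\ge2$, the condition $M_j\succeq0$ gives $\lambda_j\ge\mu_j/s_j-b^2Q_j\ge(1-o(1))\mu_j/P$. Also $\lambda_jv_{lj}^2\le v_l^T\Lambda_lv_l=\nu_lp_l\le\mu_l$. Hence $v_{lj}^2=o(P)$ for $2\le j<l$. Every transmitter uses its full power, so for $k\ge2$,
\[
v_{kk}\sim\sqrt P,\qquad s_k\sim p_k\sim P,\qquad q_k\sim\mu_k .
\]
For $2\le k<K$ we have $Q_k\sim\mu_{k+1}$, and \eqref{eq:sym} with $j=1$ gives
\[
(\lambda_1+b^2Q_k)v_{k1}=b\nu_k\sqrt{p_k}-b^2Q_k(\bar v_k-v_{k1})=b^2Q_k\sqrt P\,(y_k+o(1)).
\]
Thus $\abs{v_{k1}}\le(y_k+o(1))\sqrt P$. The rest of the power of $T_1$ goes to layer $K$, so $\abs{v_{K1}}\ge(y_K-o(1))\sqrt P$. Since $\lambda_1v_{K1}\sim b/\sqrt P$,
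\begin{equation}\label{eq:cheap}
b^2/\lambda_1\ge(y_K-o(1))\,bP .
\end{equation}

Put $\psi=b^2/\lambda_1+1/\lambda_2$ and $\rho=\mu_2/\mu_3=bP(1+y_2)$. Applying Cauchy--Schwarz to $1=h_2^Tz_2=b(z_{21}+z_{22})+(1-b)z_{22}$ gives $1\le(1/Q_2+1/\lambda_2)\nu_2$. Since $1/Q_2=O(1)$, it follows from \eqref{eq:cheap} that $\psi\ge s_2/\mu_2+(y_K-o(1))bP$. The choice of weights gives $\rho\mu_2by_K\to\theta/\theta_K$. Hence
\begin{equation}\label{eq:psi}
\frac{\mu_2\psi}{s_2}\ge1+\frac{\theta/\theta_K-o(1)}{\rho}.
\end{equation}
The total power at receiver 2 is $\hat s=s_2+\sum_{l>2}(h_2^Tv_l)^2$. For $l>2$ we have $\abs{v_{l2}}=(\lambda_1/\lambda_2)\abs{v_{l1}}=O(b\sqrt P)$. So $\hat s/s_2=1+O(b^2)=1+o(1/\rho)$. Also $\sum_{l>2}\mu_l\sim\mu_2/\rho$. As $\theta>\theta_K$, \eqref{eq:psi} shows that for all large $P$,
\begin{equation}\label{eq:gain}
\Bigl(\mu_2-\sum_{l>2}\mu_l\Bigr)\frac{\psi}{\hat s}>1 .
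\end{equation}

\medskip
\emph{A better code.} Fix such a $P$. We use rate splitting in the manner of \cite{HK81}. Give user 2 an additional message of rate $R_0$, carried by an i.i.d.\ standard Gaussian codeword $U$. Transmitters $T_1$ and $T_2$ send $U$ with amplitudes $u_1=\epsilon b/\lambda_1$ and $u_2=\epsilon/\lambda_2$. To make room, multiply every $v_{kj}$ with $j\in\{1,2\}$ by $(1-u_j^2/P)^{1/2}$. By \eqref{eq:kkt}, this lowers $2\sum_k\mu_kr_k$ by
\[
\lambda_1u_1^2+\lambda_2u_2^2+O(\epsilon^4)=\epsilon^2\psi+O(\epsilon^4).
\]
The DPC layers are formed as before, independently of $U$.

Receiver 2 observes $U$ with amplitude $\epsilon\psi$. It decodes $U$ first, treating all layers as noise, and subtracts it. This allows $2R_0=\epsilon^2\psi^2/\hat s+O(\epsilon^4)$. Each receiver $k\ge3$ subtracts each of the $e^{nR_0}$ candidates for $U$ in turn and runs its joint typicality DPC decoder. The correct candidate yields the correct message with high probability. The union bound over wrong messages is multiplied by $e^{nR_0}$, so lowering $R_k$ by $R_0$ restores reliability.

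The net change in $2\sum_k\mu_kR_k$ is
\[
\epsilon^2\psi\Bigl[\Bigl(\mu_2-\sum_{l>2}\mu_l\Bigr)\frac\psi{\hat s}-1\Bigr]+O(\epsilon^4),
\]
which is positive for small $\epsilon$ by \eqref{eq:gain}.

\medskip
\emph{Power control.} It remains to show that $r(\Sigma)$ maximizes $\sum_k\mu_kR_k$ over $\overline\RR$. Raise $\mu_1$ as in Step 1. Steps 2--4 also apply when $n=1$, the $\xi_k\sim\NN(0,\tilde\Sigma_k)$ are independent and have arbitrary powers, and $\FF_k$ is generated by $\xi_{k+1},\dots,\xi_K$. In this case $I_k=r_k(\tilde\Sigma)$. If $\Xi\le0$ for all such inputs, then averaging \eqref{eq:expand} proves the claim.

For these inputs we improve \eqref{eq:Tc} at $k=3$. Transport layer 1 in the same way as the others. Talagrand's inequality gives $\Exp\delta_1^2\le\Delta_1$. As in Step 3, we can write $B_3=G+e+\sqrt{\sigma_3}Z'$, where now $G=\beta_{31}G_1+\beta_{32}G_2$ and $e=h_3^T(\delta_1+\delta_2)$. Put $w=(\Exp e^2)^{1/2}$, so that $w^2\le\varepsilon_3$. By \eqref{eq:small}, $\Exp G^2\le\iota:=Cbx$, and $\iota\to0$. Since $B_3$ is Gaussian and independent of $\FF_2$,
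\[
D_3^B=\zeta-\log(1+\zeta),\qquad \zeta=\tilde t_3/t_3-1,\qquad \abs{t_3\zeta-w^2}\le2w\sqrt\iota .
\]
Fix $L>0$, and recall that $1\le t_3\le2$. For small $\iota$ there are three cases.
\begin{itemize}
\item If $w\le1/4$, then $\abs\zeta\le w/2$, and $t_3D_3^B\le t_3\zeta^2\le w^2$.
\item If $1/4\le w\le L/\sqrt\iota$, then $\zeta\ge w^2/4$, and $t_3D_3^B\le w^2+2w\sqrt\iota-\log(1+w^2/4)\le w^2$. To see the last inequality, treat $w\le\iota^{-1/4}$ and $w>\iota^{-1/4}$ separately.
\item If $w\ge L/\sqrt\iota$, then $\zeta\ge0$, and $t_3D_3^B\le t_3\zeta\le(1+2\iota/L)w^2$.
\end{itemize}
So $D_3^B\le(1+2\iota/L)\varepsilon_3/t_3$. Using this in the first sum of \eqref{eq:Xi} replaces $\Gamma_3$ by a quantity at most $2\iota\mu_3\phi_3/L\le Cbx^{K-1}/L$. For a large fixed $L$ this is below $1/2$. The rest of $\Gamma$ tends to zero by \eqref{eq:final}, so $\Xi\le0$ for large $P$. This proves (b).

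\bigskip
\emph{Converse, part (a):} By \eqref{eq:final} and the comment on $K'<K$ that follows it, it suffices to prove $\limsup\Gamma_3\le\theta/\theta_K$ along any sequence of normalized stationary points with $\mu_K>0$. We may pass to a subsequence on which $\Gamma_3$ tends to a positive limit and the same index $m\in\{1,2\}$ attains $\min(\lambda_1,\lambda_2)$. Constants may depend on this subsequence.

We have $\mu_3/t_3=q_3+\nu_3$ and $t_3-\tau_3=b^2\bar v_2^2+\beta_{32}^2t_2$. By \eqref{eq:small}, $\Gamma_3=q_3\phi_3b^2\bar v_2^2+o(1)$. Now put
\[
y_k=\frac{\abs{v_{km}}}{\sqrt P}\quad(k\ge2),\qquad
\chi_k=\frac{b^2q_k}{\lambda_mx^{K-k+1}}\quad(k\ge3).
\]
The power constraint of $T_m$ gives $\sum_ky_k^2\le1$. For $k\ge3$, multiplying \eqref{eq:sym} with $j=m$ by $b\sqrt{p_k}$ gives
\[
b^2q_k\le b^2\nu_kp_k\le b\sqrt{p_k}\,\bigl(\lambda_m\abs{v_{km}}+b^2Q_k\abs{\bar v_k}\bigr).
\]
Here $b\sqrt{p_kP}\le(1+o(1))x$ and $\abs{\bar v_k}\le K\sqrt P$. By downward induction the $\chi_k$ are bounded, and
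\begin{equation}\label{eq:chi}
\chi_K\le y_K+o(1),\qquad
\chi_k\le\frac{\abs{\bar v_k}}{\sqrt P}\,\chi_{k+1}+o(1)\quad(3\le k<K).
\end{equation}
Since $b^2Px^{K-2}\to\theta$,
\begin{equation}\label{eq:G3}
\Gamma_3=\theta\,\chi_3\,\frac{\bar v_2^2}{P}\Bigl(\frac{\lambda_m}{\lambda_1}+\frac{\lambda_m}{\lambda_2}\Bigr)+o(1).
\end{equation}
As $\Gamma_3$ has a positive limit, \eqref{eq:chi} and \eqref{eq:G3} show that $\abs{\bar v_2}/\sqrt P$ and all the $\chi_k$ are bounded away from zero.

We claim that $\lambda_j/\lambda_m\to\infty$ for every $j\ne m$. For $j\ge3$ we have $Q_j=O(q_j)$ and $b^2=o(1/P)$, so \eqref{eq:nu} gives
\[
\lambda_j\ge\nu_j-b^2Q_j\ge\frac{q_j}{CP}\ge\frac{\lambda_m}{Cb}.
\]
For the remaining index, \eqref{eq:sym} with $k=2$ gives $b\lambda_2v_{22}-\lambda_1v_{21}=(1-b)b^2Q_2\bar v_2$. Hence
\[
\max(\lambda_1,\lambda_2)\ge b^2q_3/C\ge\lambda_mx^{K-2}/C,
\]
which proves the claim.

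The factor in parentheses in \eqref{eq:G3} therefore tends to $1$. Moreover $v_{kj}=(\lambda_m/\lambda_j)v_{km}=o(\sqrt P)$ whenever $k\ge3$, $j<k$ and $j\ne m$. So $\abs{\bar v_k}/\sqrt P\le1+y_k+o(1)$ for $k\ge3$. The same bound holds for $k=2$, because $v_2$ has only two entries. Substituting in \eqref{eq:chi} and \eqref{eq:G3} gives
\[
\Gamma_3\le\theta\,(1+y_2)^2\,y_K\prod_{k=3}^{K-1}(1+y_k)+o(1)\le\frac\theta{\theta_K}+o(1).
\]
This proves (a).
\end{IEEEproof}

\medskip
\begin{rem}
The proof explains the exponent. When $T_1$ adds power to layer $k$, it helps receiver $k$ and disturbs receiver $k+1$. The two effects cancel when $\mu_k/\mu_{k+1}$ is of order $bP$. If they cancel for all $2\le k<K$, then additional power at $T_1$ is almost worthless to DPC. Above the threshold, some of that power is better spent on a strong, low-rate codeword for user 2, which costs the other receivers no more than its rate. The weights involved are very unequal, as Corollary~\ref{cor:weights} shows they must be.
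\end{rem}

\section{Conclusions and Future Work}

We determined the capacity region of the $K$-user Gaussian IFC with degraded message sets when the powers are comparable to $P$, the gains $h_{kj}$ with $j<k$ are comparable to $b$, and $b^K(1+P)^{K-1}$ is small enough. For the symmetric channel with $b>0$, the region ceases to be given by DPC at $b\sim\theta_K^{1/K}P^{-(K-1)/K}$ as $P\to\infty$. We have not optimized the constant in Theorem~\ref{thm:main}, and we have not determined the capacity region above the threshold. Three questions remain: (i) whether DPC with common layers is optimal just above the threshold; (ii) what the exact threshold is for asymmetric gains or for $b<0$; and (iii) whether the transport argument extends to patterns of shared messages that are not nested.

\end{document}
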